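# A One-Step Proof of Acceleration for Hamiltonian Dynamics with Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Srinivasan, Fu, Mitra, Wilson and Wibisono (2026) proved that restarting Hamiltonian dynamics from weighted averages of its trajectories minimizes smooth convex functions at the optimal first-order rates. We give a shorter proof for the same algorithms under the same assumptions. It rests on one inequality for a single integrator step, with a free parameter. Setting the parameter to zero gives energy dissipation, and setting it to the reciprocal of the number of remaining steps gives a telescoping sum. The argument covers the extragradient and implicit integrators together. It also gives both the constants of the exact flow, which slightly improves the original guarantee for convex objectives.

## 1 Introduction

Continuous-time dynamics often suggest fast optimization methods, and the hard part of the analysis is usually the passage to discrete time. This paper simplifies that passage for a method based on Hamiltonian dynamics. The problem is

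$$\min_{x\in\mathbb R^d} f(x),$$

with $f$ convex and differentiable. For $L$-smooth $f$, the method of Nesterov (1983) reaches error $\varepsilon$ with $O(\sqrt{L/\varepsilon})$ gradient evaluations, and with $O(\sqrt{L/\alpha}\,\log(1/\varepsilon))$ if $f$ is $\alpha$-strongly convex. Its continuous-time limit is a mechanical system with friction (Su et al., 2016).

Another line of work removes the friction. It follows the *Hamiltonian flow*

$$\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t),\tag{HF}$$

and occasionally resets the velocity to zero. Teel et al. (2019) obtained non-accelerated rates in this way. Acceleration was proved for quadratics by Wang (2025), and in expectation, with random integration times, by Fu and Wibisono (2025). Wang et al. (2026) then obtained deterministic accelerated rates for general convex objectives with the following method.

> **Algorithm 1: Hamiltonian flow with averaging (Wang et al., 2026)**
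>
> **Input:** a point $\hat x_0$, a parameter $\lambda\ge0$, and either times $T_1,\dots,T_K$ or a step size $\eta$ and step counts $N_1,\dots,N_K$.
>
> For $k=1,\dots,K$, start from position $\hat x_{k-1}$ with zero velocity and do the following.
>
> 1. In the exact version, follow (HF) for time $T=T_k$ and set
> $$x^{\rm end}=X_T,\qquad x^{\rm avg}=\frac2{T^2}\int_0^T(T-t)X_t\,\mathrm dt.$$
> In the discrete version, take $N=N_k$ integrator steps and set
> $$x^{\rm end}=x_N,\qquad x^{\rm avg}=\frac{2}{N(N+1)}\sum_{n=1}^N(N-n+1)x_n.$$
> 2. Set $\hat x_k=(x^{\rm avg}+\lambda x^{\rm end})/(1+\lambda)$.
>
> **Output:** $\hat x_K$.

The exact version is called HFA. The discrete version is called dHFA-eg with the extragradient integrator and dHFA-im with the implicit integrator. The main result of Wang et al. (2026), their Theorems 3 and 4, is that dHFA-eg attains both accelerated rates.

### 1.1 Our contributions

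We reprove that result in full, together with its counterparts for HFA and dHFA-im. Our Theorems 1–4 contain the theorems of Wang et al. with the same numbers.

The original discrete analysis has four stages (Wang et al., 2026, Appendix F):

1. Prove that the integrator dissipates energy.
2. Derive and sum a recursion for $\langle x_n-x^\star,y_n\rangle$.
3. Insert the result into a second recursion, for $\|x_n-x^\star\|^2$, and evaluate the nested sums.
4. Estimate the second recursion again to control the distance from $x^{\rm avg}$ to $x^\star$.

The dissipation property and both recursions are then derived separately for the implicit integrator.

We use neither recursion. In their place is **one inequality for one step** (Lemma 2), obtained from the textbook estimate for a gradient step. Energy dissipation is a special case of it, and a single telescoping sum controls both function values and distances (Lemma 3). The implicit integrator needs only two more sentences.

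The shorter argument also loses less. For convex $f$, it gives the discrete methods the contraction factor $8/9$ of the exact flow, for any number of steps. The original factor is $(\sqrt3+1)/3\approx0.911$ and requires at least four steps.

The short passage from one trajectory to many restarts (Sections 3.2 and 3.3) is the argument of Wang et al., which we write out once for all three methods. Appendix A credits the classical ideas we use. We know of no proof of the discrete-time theorems other than the original one.

## 2 Preliminaries

**Notation.** The function $f$ has a minimizer $x^\star$, and norms are Euclidean. We write

$$\Delta=f(\hat x_0)-f(x^\star),\qquad D=\|\hat x_0-x^\star\|.$$

A point $x$ is *$\varepsilon$-accurate* if $f(x)-f(x^\star)\le\varepsilon$. Complexity bounds are stated for the nontrivial range $0<\varepsilon<\Delta$.

Algorithm 1 commutes with translations and ignores additive constants in $f$. In all definitions, lemmas and proofs we therefore normalize

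$$x^\star=0,\qquad f(0)=0,\qquad\text{so that } f\ge0.$$

**Assumptions.** We always assume that $f$ is convex and differentiable, and hence continuously differentiable. The following conditions are assumed only where stated.

- **$L$-smoothness:** $f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac L2\|x'-x\|^2$ for all $x,x'$.
- **$\alpha$-quadratic growth:** $f(x)-f(x^\star)\ge\frac\alpha2\|x-x^\star\|^2$ for all $x$.

Quadratic growth is weaker than $\alpha$-strong convexity. We use the standard fact that a convex $L$-smooth function has an $L$-Lipschitz gradient (Nesterov, 2018, Theorem 2.1.5).

### 2.1 Hamiltonian dynamics and its integrators

Along (HF), the energy $f(X_t)+\frac12\|Y_t\|^2$ has derivative $\langle\nabla f(X_t),Y_t\rangle-\langle Y_t,\nabla f(X_t)\rangle=0$, so it is constant. We consider two discretizations with step size $\eta>0$.

**Definition 1.** The *implicit integrator* is

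$$x_{n+1}=x_n+\eta y_{n+1},\qquad y_{n+1}=y_n-\eta\nabla f(x_{n+1}).$$

**Definition 2** (Fu and Wibisono, 2025)**.** The *extragradient integrator* is

$$u_n=x_n+\eta y_n,\qquad x_{n+1}=u_n-\eta^2\nabla f(u_n),\qquad y_{n+1}=y_n-\eta\nabla f(x_{n+1}).$$

An implicit step evaluates the proximal map of $\eta^2f$ at $x_n+\eta y_n$. An extragradient step evaluates two gradients.

## 3 Minimizing convex $f$ with the exact flow

### 3.1 A potential function for one trajectory

The analysis of Wang et al. uses three properties of each iteration. We give them a name.

**Definition 3.** Let $T>0$. An iteration of Algorithm 1 started at $x_0$ is a *$T$-round* if

$$f(x^{\rm end})\le f(x_0),\tag{1a}$$

$$f(x^{\rm avg})+\frac{\|x^{\rm end}\|^2}{3T^2}\le\frac23f(x_0)+\frac{\|x_0\|^2}{3T^2},\tag{1b}$$

$$\|x^{\rm avg}\|^2\le\|x_0\|^2+\frac{T^2}3f(x_0).\tag{1c}$$

The original proof of these properties for the exact flow is already short. We arrange it differently, in a form that survives discretization. The idea is to track $X_t+(T-t)Y_t$, the position the particle would reach at time $T$ if the force were switched off at time $t$.

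**Lemma 1.** *An iteration of HFA with integration time $T$ is a $T$-round.*

*Proof.* Energy conservation and $Y_0=0$ give (1a). Put $s=T-t$ and

$$V_t=s^2f(X_t)+\tfrac12\|X_t+sY_t\|^2.$$

The derivative of $X_t+sY_t$ is $-s\nabla f(X_t)$. The terms containing $Y_t$ therefore cancel in $\dot V_t$, leaving

$$\dot V_t=-2sf(X_t)-s\langle\nabla f(X_t),X_t\rangle\le-3sf(X_t)$$

by convexity. Integration gives

$$3\int_0^T(T-t)f(X_t)\,\mathrm dt+\tfrac12\|X_T\|^2\le T^2f(X_0)+\tfrac12\|X_0\|^2.\tag{2}$$

Multiplying by $2/(3T^2)$ and applying Jensen's inequality gives (1b).

Since $f\ge0$, inequality (2) with $t$ in place of $T$ gives $\|X_t\|^2\le\|X_0\|^2+2t^2f(X_0)$. The weighted mean of $2t^2$ is $\frac2{T^2}\int_0^T2t^2(T-t)\,\mathrm dt=T^2/3$, so Jensen's inequality gives (1c). ∎

The next two theorems use only Definition 3. They apply to HFA by Lemma 1, and Section 4 applies them to the discrete methods.

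### 3.2 Guarantees under quadratic growth

**Theorem 1.** *Let $f$ have $\alpha$-quadratic growth, and let $\lambda=0$ and $c>0$. If each iteration $k$ of Algorithm 1 is a $T_k$-round with $T_k\ge c/\sqrt\alpha$, then*

$$f(\hat x_K)-f(x^\star)\le\Big(\frac23+\frac2{3c^2}\Big)^K\Delta.$$

*Proof.* Here $\hat x_k=x^{\rm avg}$. Inserting $\|\hat x_{k-1}\|^2\le\frac2\alpha f(\hat x_{k-1})$ into (1b) gives $f(\hat x_k)\le(\frac23+\frac2{3c^2})f(\hat x_{k-1})$. ∎

**Corollary 1.** *Under $\alpha$-quadratic growth, HFA with $\lambda=0$ and $T_k=5/(2\sqrt\alpha)$ is $\varepsilon$-accurate after $K=\lceil4\log(\Delta/\varepsilon)\rceil$ iterations. Its total integration time is $5K/(2\sqrt\alpha)$.*

The arithmetic for all corollaries is in Appendix B.

### 3.3 Guarantees for convex $f$

For $\lambda>0$, define

$$C_\lambda=\frac1{1+\lambda}\Big(\lambda+\frac23+\frac1{9\lambda}\Big),\qquad\text{so that } C_1=\frac89.$$

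**Theorem 2.** *Let $\lambda>0$, $\rho\ge C_\lambda$ and $T_0>0$. If each iteration $k$ of Algorithm 1 is a $T_k$-round with $T_k^2\ge T_{k-1}^2/\rho$, then*

$$f(\hat x_K)-f(x^\star)\le\rho^K\Big(\Delta+\frac{D^2}{3\lambda T_0^2}\Big).$$

*In particular, HFA with $\lambda=1$, $T_0=1$ and $T_k^2\ge\frac98T_{k-1}^2$ has error at most $(8/9)^K(\Delta+D^2/3)$.*

*Proof.* The function $\Phi_k(x)=f(x)+\|x\|^2/(3\lambda T_k^2)$ is convex. In iteration $k$, therefore,

$$
\begin{aligned}
(1+\lambda)\Phi_k(\hat x_k)&\le\Phi_k(x^{\rm avg})+\lambda\Phi_k(x^{\rm end})\\
&=\lambda f(x^{\rm end})+\Big[f(x^{\rm avg})+\frac{\|x^{\rm end}\|^2}{3T_k^2}\Big]+\frac{\|x^{\rm avg}\|^2}{3\lambda T_k^2}.
\end{aligned}
$$

Bound the three terms by (1a), (1b) and (1c), respectively, and divide by $1+\lambda$:

$$\Phi_k(\hat x_k)\le C_\lambda f(\hat x_{k-1})+\frac{\|\hat x_{k-1}\|^2}{3\lambda T_k^2}\le\rho\,\Phi_{k-1}(\hat x_{k-1}).$$

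Hence $f(\hat x_K)\le\Phi_K(\hat x_K)\le\rho^K\Phi_0(\hat x_0)$. ∎

**Corollary 2.** *Let $q=\sqrt{9/8}$ and $R=\sqrt{(\Delta+D^2/3)/\varepsilon}$. HFA with $\lambda=1$ and $T_k=q^k$ is $\varepsilon$-accurate after $K=\lceil\log R/\log q\rceil$ iterations. Its total integration time is at most $19R$.*

## 4 Minimizing convex $f$ in discrete time

Throughout this section we are in one of two settings:

- **(eg)** the integrator is extragradient, $f$ is $L$-smooth, and $0<\eta\le1/\sqrt L$;
- **(im)** the integrator is implicit, and $\eta>0$ is arbitrary.

### 4.1 One inequality for one step

Replacing $(f,y_n)$ by $(\eta^2f,\eta y_n)$ leaves the positions unchanged and makes the step size $1$. In setting (eg), the new objective is $1$-smooth. It therefore suffices to study unit steps.

**Lemma 2.** *Let $\eta=1$, and let one step map $(x,y)$ to $(x',y')$. For every $\theta\in[0,1]$,*

$$f(x')+\tfrac12\|\theta x'+(1-\theta)y'\|^2\le(1-\theta)f(x)+\tfrac12\|\theta x+y\|^2.\tag{3}$$

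*Proof.* Consider setting (eg). Write $u=x+y$, $g=\nabla f(u)$ and $g'=\nabla f(x')$, so that $x'=u-g$ and $y'=y-g'$. We claim that both $p=g$ and $p=g'$ satisfy

$$f(z)\ge f(x')+\langle p,z-u\rangle+\tfrac12\|p\|^2\qquad\text{for all }z.\tag{4}$$

- For $p=g$, convexity gives $f(z)\ge f(u)+\langle g,z-u\rangle$, and smoothness gives $f(u)\ge f(x')+\frac12\|g\|^2$.
- For $p=g'$, convexity gives $f(z)\ge f(x')+\langle g',z-u\rangle+\langle g',g\rangle$. Squaring the Lipschitz bound $\|g'-g\|\le\|x'-u\|=\|g\|$ gives $\langle g',g\rangle\ge\frac12\|g'\|^2$.

In setting (im), put $g=g'=\nabla f(x')$. Again $x'=u-g$ and $y'=y-g'$, and the second argument gives (4) without smoothness.

The right side of (4) is convex in $p$, so (4) also holds for $p=\theta g+(1-\theta)g'$. After completing the square, it reads

$$f(x')+\tfrac12\|u-z-p\|^2\le f(z)+\tfrac12\|u-z\|^2.$$

Take $z=(1-\theta)x$. Then $f(z)\le(1-\theta)f(x)$ by convexity, and

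$$u-z=\theta x+y,\qquad u-z-p=\theta(u-g)+(1-\theta)(y-g')=\theta x'+(1-\theta)y'.$$

This is (3). ∎

We now choose $1/\theta$ to be the number of remaining steps, which plays the role of $T-t$ in Lemma 1.

**Lemma 3.** *An iteration with $N\ge1$ integrator steps is a $T$-round for $T=\eta\sqrt{N(N+1)}$.*

*Proof.* A $T$-round for $\eta^2f$ is an $\eta T$-round for $f$, so we may assume $\eta=1$.

At $\theta=0$, inequality (3) says that the energy does not increase. Since $y_0=0$, we get $f(x_n)\le f(x_0)$ for all $n$, and in particular (1a).

For the step from $n-1$ to $n$, put $m=N-n+1$. Taking $\theta=1/m$ in (3) and multiplying by $m^2$ gives

$$m^2f(x_n)+\tfrac12\|x_n+(m-1)y_n\|^2\le m(m-1)f(x_{n-1})+\tfrac12\|x_{n-1}+my_{n-1}\|^2.$$

Since $m^2=(m-1)(m-2)+(3m-2)$, this says $V_n+(3m-2)f(x_n)\le V_{n-1}$, where

$$V_n=(N-n)(N-n-1)f(x_n)+\tfrac12\|x_n+(N-n)y_n\|^2.$$

Summing over $n$ gives the discrete form of (2):

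$$\sum_{n=1}^N\big(3(N-n+1)-2\big)f(x_n)+\tfrac12\|x_N\|^2\le N(N-1)f(x_0)+\tfrac12\|x_0\|^2.\tag{5}$$

Add $2\sum_{n=1}^Nf(x_n)\le2Nf(x_0)$, multiply by $2/(3N(N+1))$, and apply Jensen's inequality. The result is (1b).

The sum in (5) is nonnegative, so (5) with $n$ in place of $N$ gives $\|x_n\|^2\le\|x_0\|^2+4\binom n2f(x_0)$. Counting the four-element subsets of $\{1,\dots,N+2\}$ by their third smallest element shows that $\sum_{n=1}^N\binom n2(N-n+1)=\binom{N+2}4$. The weighted mean of $4\binom n2$ is therefore

$$\frac8{N(N+1)}\binom{N+2}4=\frac{(N+2)(N-1)}3\le\frac{T^2}3,$$

and Jensen's inequality gives (1c). ∎

### 4.2 Guarantees under quadratic growth

**Theorem 3.** *In setting (eg) or (im), let $f$ have $\alpha$-quadratic growth and let $c>0$. Run Algorithm 1 with $\lambda=0$ and $N_k\ge c/(\eta\sqrt\alpha)$ for all $k$. Then*

$$f(\hat x_K)-f(x^\star)\le\Big(\frac23+\frac2{3c^2}\Big)^K\Delta.$$

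*Proof.* By Lemma 3, iteration $k$ is a $T_k$-round with $T_k\ge\eta N_k\ge c/\sqrt\alpha$. Apply Theorem 1. ∎

**Corollary 3.** *In Theorem 3, the choices $N_k=\lceil5/(2\eta\sqrt\alpha)\rceil$ and $K=\lceil4\log(\Delta/\varepsilon)\rceil$ give an $\varepsilon$-accurate output. For dHFA-eg with $\eta=1/\sqrt L$, the number of gradient evaluations is*

$$2\Big\lceil\tfrac52\sqrt{L/\alpha}\Big\rceil\,\big\lceil4\log(\Delta/\varepsilon)\big\rceil.$$

### 4.3 Guarantees for convex $f$

**Theorem 4.** *In setting (eg) or (im), let $\lambda>0$, $\rho\ge C_\lambda$ and $N_0\ge1$. Run Algorithm 1 with $N_k(N_k+1)\ge N_{k-1}(N_{k-1}+1)/\rho$ for all $k$. Then*

$$f(\hat x_K)-f(x^\star)\le\rho^K\Big(\Delta+\frac{D^2}{3\lambda\eta^2N_0(N_0+1)}\Big).$$

*In particular, the choices $\lambda=\frac{\sqrt3+1}2$, $\rho=\frac{\sqrt3+1}3$ and $N_0=4$ are allowed, and give*

$$f(\hat x_K)-f(x^\star)\le\Big(\frac{\sqrt3+1}3\Big)^K\Big(\Delta+\frac{\sqrt3-1}{60\eta^2}D^2\Big).\tag{6}$$

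*Proof.* By Lemma 3, Theorem 2 applies with $T_k^2=\eta^2N_k(N_k+1)$. For the particular values, $1/\lambda=\sqrt3-1$ and $C_\lambda<0.9<\rho$. ∎

Inequality (6) is the bound of Wang et al. The choice $\lambda=1$, $\rho=8/9$ gives the improvement announced in Section 1.1.

**Corollary 4.** *Use the parameters of (6). Let $q=\rho^{-1/2}$ and $N_k=\lceil qN_{k-1}+\frac12\rceil$, and let $R>0$ satisfy $\varepsilon R^2\ge\Delta+\frac{\sqrt3-1}{60\eta^2}D^2$. Then $K=\lceil\log R/\log q\rceil$ iterations give an $\varepsilon$-accurate output and take at most $810R$ integrator steps. For dHFA-eg with $\eta=1/\sqrt L$, one may take $R=D\sqrt{L/\varepsilon}$, for a total of at most $1620\,D\sqrt{L/\varepsilon}$ gradient evaluations.*

## 5 Conclusion

The accelerated guarantees for discretized Hamiltonian flow with averaging all follow from the one-step inequality (3). The triangular weights arise as differences of the quadratic coefficients of a potential that counts down to the end of the trajectory.

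The proof applies to any update $x'=x+y-g$, $y'=y-g'$ in which both $g$ and $g'$ satisfy (4). Every such update dissipates energy, by the case $\theta=0$. The argument therefore does not cover the leapfrog integrator, about which Wang et al. also ask.

## Appendix A: Further related work

**Averaging along Hamiltonian trajectories.** The algorithms, the inequalities (1a)–(1c) for the exact flow, and the way they are combined in Theorems 1 and 2 are due to Wang et al. (2026). In discrete time, they prove (1a) and (1b), and a version of (1c) with $T^2/2$ in place of $T^2/3$ for $N\ge4$. That weaker bound accounts for their larger contraction factor. Mitra et al. (2026) adapt the averaging principle to sampling with the exact flow.

**Potential functions.** The function $V_t$ is modeled on the potential $t^2(f(X_t)-f(x^\star))+2\|X_t+\frac t2\dot X_t-x^\star\|^2$ of Su et al. (2016), with the remaining time replacing the elapsed time. Weights depending on $T-t$ appear in Suh et al. (2022) for a different, damped equation. The formula for $\dot V_t$ is the classical-mechanics form of the pseudo-conformal identity (Ginibre and Velo, 1979). Fu and Wibisono (2025) also use Lyapunov functions for their randomized methods. They treat the extragradient step as a perturbation of the implicit step, under a smaller step size.

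**One-step estimates.** The case $p=g$ of (4) is the standard gradient-step inequality (Beck and Teboulle, 2009, Lemma 2.3). The case $p=g'$ is the basic extragradient estimate, which goes back to Korpelevich (1976); Monteiro and Svaiter (2013) use estimates of this kind for acceleration. Testing at $z=(1-\theta)x+\theta x^\star$ is the usual device in proofs of Nesterov's rate (see Tseng, 2008). What we add is the observation that mixing $g$ and $g'$ with the *same* weight $\theta$ reproduces the Hamiltonian update exactly, and that the resulting inequality telescopes when $1/\theta$ counts down.

## Appendix B: Proofs of the corollaries

### B.1 Corollaries 1 and 3

For $c=5/2$, the factor in Theorems 1 and 3 is $58/75<e^{-1/4}$. Thus $K\ge4\log(\Delta/\varepsilon)$ suffices. The total cost is $K$ times the cost of one iteration. ∎

### B.2 Corollaries 2 and 4

In both statements $R>1$, because $\varepsilon<\Delta$. The choice of $K$ gives $R\le q^K\le qR$, and hence

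$$q^{-2K}\le R^{-2},\qquad \sum_{k=1}^Kq^k=\frac{q(q^K-1)}{q-1}\le\frac{q^2}{q-1}R.\tag{7}$$

For Corollary 2, Theorem 2 and the first bound in (7) give the accuracy. The second bound gives the total time, since $q^2/(q-1)=18.54\ldots<19$. Wang et al. print the constant $18$ for this schedule, but their calculation omits the rounding in $K$. With the rounding, the ratio of the total time to $R$ has supremum $q^2/(q-1)$.

For Corollary 4 we have $q=1.047891\ldots\le2$, so

$$N_k(N_k+1)\ge\big(qN_{k-1}+\tfrac12\big)\big(qN_{k-1}+\tfrac32\big)\ge q^2N_{k-1}(N_{k-1}+1).$$

Thus (6) applies, and (7) gives the accuracy. Put $b=3/(2(q-1))$. From $N_k\le qN_{k-1}+\frac32$ we get $N_k+b\le q(N_{k-1}+b)$, so $N_k\le(4+b)q^k$. By (7),

$$\sum_{k=1}^KN_k\le\frac{(4+b)q^2}{q-1}R\le810R,$$

as the coefficient equals $809.8\ldots$. Finally, in setting (eg) with $\eta=1/\sqrt L$, smoothness gives $\Delta\le LD^2/2$. Therefore $\Delta+\frac{\sqrt3-1}{60}LD^2\le LD^2$, and $R=D\sqrt{L/\varepsilon}$ is allowed. Each step uses two gradients, which gives the stated total. ∎
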